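# Multi-dimensional Minimax-MDPs: Exact Future-imposed Conditions and a Complete Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a minimax-MDP, a decision-maker adjusts an internal state while an adversarial environment determines the constraints. Chen, Chen, and Zhou (2025) characterized feasibility by future-imposed conditions when the internal state is one-dimensional, and left higher dimensions open. We settle this question for two-sided linear constraints. The answer depends on one parameter of the constraint directions, which we call the *coupling rank*. We extend the future-imposed conditions to every dimension and prove that they characterize feasibility if and only if the rank is at most two. We then classify the feasibility problem for every fixed set of directions: it is in NC at rank one, P-complete at rank two, PSPACE-complete at rank three, and EXP-complete at every higher rank. In particular, four items with joint capacities admit no exact polynomial-time algorithm, unconditionally. We also solve robust ordering under changing costs exactly in polynomial time, for any number of cost changes.

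## 1. Introduction

Many operational decisions must be made while forecasts are still improving. A planner who commits early has poor information, and one who waits may run out of capacity. Feng et al. (2025) studied this trade-off with adversarial prediction intervals. Chen, Chen, and Zhou (2025), henceforth CCZ, abstracted it as a *minimax Markov Decision Process (minimax-MDP)*. Their main theorem says that a one-dimensional minimax-MDP has a feasible policy exactly when the upper and lower bounds imposed by the future never cross.

In this paper, we let the internal state be a vector, a direction proposed in the conclusion of CCZ. Vectors arise when several items share a supplier or a warehouse, and also when one must track both the quantity and the cost of a single item. We determine exactly how far the equivalence theorem extends, and how hard the problem is beyond that point.

### 1.1. Our Contributions

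**The future-imposed conditions in higher dimensions.** We allow upper and lower bounds on any finite set of linear forms of the inventory and the action. The coupling rank is the dimension of the largest part of this set that cannot be split into independent parts (Section 3). Theorem 1 gives conditions that are always necessary for feasibility, and are sufficient when the rank is at most two. This covers all polyhedral constraints in the plane and contains Theorem 1 of CCZ. At every higher rank, sufficiency fails even after adding any finite set of further directions.

**A complete complexity classification.** Theorem 2 shows that the failure is inherent in the problem (see Table 1). The lower bounds hold for *every* set of directions of the given rank, with all numerical data taken from a fixed finite set. The main technical step is to simulate an exponentially long computation using convex constraints on only four real coordinates. A matching upper bound shows that three coordinates cannot do this unless PSPACE = EXP.

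**Table 1.** Comparison between our results and the main theorem of CCZ.

| Coupling rank | 1 | 2 | 3 | ≥ 4 |
|---|---|---|---|---|
| CCZ | Exact conditions, polynomial time | — | — | — |
| Our conditions | Exact | Exact | Not exact | Not exact |
| Complexity of feasibility | In NC | P-complete | PSPACE-complete | EXP-complete |

**Application: robust ordering under changing costs.** For $T$ days and $K$ cost phases, CCZ give an exact algorithm with running time $T^{O(K)}$ and an approximation scheme with running time $T^{O(1/\epsilon)}$. In Section 6, we observe that this problem has rank at most two for every $K$. We compute its optimal competitive ratio by one linear program of size $O(T^3)$.

## 2. Related Works

**Decisions with refining predictions.** The closest work is CCZ. Their multi-phase model has a vector state, but only one coordinate moves in each phase, and their general algorithm is doubly exponential in the number of phases. Feng et al. (2025) solve structured staffing problems with several supply pools or stations by linear programming.

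**Set-based control.** The recursion for safe sets in Section 4.1 goes back to Bertsekas and Rhodes (1971). Zou et al. (2018) use related sets for power systems with storage. Bounding a set in fixed directions is the template method of Sankaranarayanan et al. (2005). The positive part of Theorem 1 combines these ideas with the classical fact that adding polygons creates no new edge directions. To our knowledge, the converse and the classification are new.

**Complexity of multistage problems.** Grüne et al. (2026) prove PSPACE-completeness for multistage robust problems with discrete decisions. Le Roux et al. (2016) prove undecidability for infinite-horizon safety games with additive moves. Buchheim (2026) proves #P-hardness for two-stage stochastic linear programs with a one-dimensional random vector. Our lower bounds concern a finite horizon, continuous decisions, and a state of dimension three or four.

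**Techniques.** Our reductions borrow several ideas. Replacing a universal quantifier by an average follows Papadimitriou (1985). The convexity behind Lemma 7 is the composition argument of Hartman (1959), and the self-similarity of the parabola in Lemma 8 is used by Yarotsky (2017). Computing with maps that are affine on residue classes goes back to Conway (1972), and repeatedly doubling a computation goes back to Savitch (1970).

## 3. The Multi-dimensional Minimax-MDP Framework

A *template* is a finite set $D\subset\mathbb Q^n\setminus\{0\}$ that spans $\mathbb R^n$ and satisfies $D=-D$. A function $b:D\to[-\infty,\infty]$ defines the *$D$-polyhedron*
$$P(b)=\{x\in\mathbb R^n: d\cdot x\le b(d)\text{ for all }d\in D\}.$$

**Definition 1.** A *$D$-minimax-MDP* consists of:

1. a horizon $T$, environment state sets $S_1,\dots,S_T$, and an initial state $s_1\in S_1$;
2. nonempty transition sets $F_t(s)\subseteq S_{t+1}$;
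3. nonempty action sets $A_t(s)=P(V_t(s,\cdot))$;
4. inventory sets $X_t(s)=P(R_t(s,\cdot))$.

The bounds $V_t$ and $R_t$ take values in $\mathbb R\cup\{+\infty\}$.

The inventory starts at $x_1=0$. At time $t<T$, a policy selects $a_t=\pi_t(s_t,x_t)$, the inventory becomes $x_{t+1}=x_t+a_t$, and the adversary selects $s_{t+1}\in F_t(s_t)$. The policy is *feasible* if, on every trajectory, $a_t\in A_t(s_t)$ for all $t<T$ and $x_t\in X_t(s_t)$ for all $t\le T$. The model of CCZ is the case $D=\{1,-1\}$.

**Definition 2 (Coupling rank).** The *coupling rank* $\kappa(D)$ is the least $k$ such that $D$ can be partitioned into blocks whose spans have dimension at most $k$ and form a direct sum.

For example, $n$ items with individual and joint capacities have the template $\pm\{e_1,\dots,e_n,e_1+\dots+e_n\}$, whose rank is $n$.

**Observation 1.** *Choose a basis from $D$ and use its linear forms as coordinates. Let $\mathcal G$ be the graph on $[n]$ that joins $i$ and $j$ whenever $d_id_j\ne0$ for some $d\in D$. Then $\kappa(D)$ is the size of the largest component of $\mathcal G$, and every $D$-polyhedron is a product over the components.*

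*Proof.* Each $d$ is supported on one component, which gives a valid partition and the product structure. Conversely, in any valid partition the basis splits into bases of the blocks' spans, and no edge joins different blocks. ∎

**The Feasible Policy Problem.** An instance is *finite* if its states and transitions are listed explicitly and all its bounds are rational numbers. We study the following question.

> *For which templates do future-imposed conditions decide whether a feasible policy exists, and what is the complexity of this decision for finite instances?*

## 4. Solving the Multi-dimensional Minimax-MDPs

The state sets in this section may be infinite unless stated otherwise.

### 4.1. Additional Notations

**Safe sets.** Write $Y-A=\{y-a:y\in Y,\ a\in A\}$. Let $W_T(s)=X_T(s)$ and
$$Y_t(s)=\bigcap_{s'\in F_t(s)}W_{t+1}(s'),\qquad W_t(s)=X_t(s)\cap\big(Y_t(s)-A_t(s)\big).\tag{1}$$
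By backward induction, every feasible policy, even a history-dependent one, keeps $x_t\in W_t(s_t)$ and $x_{t+1}\in Y_t(s_t)$. Conversely, from each point of $W_t(s)$ some allowed action leads into $Y_t(s)$. Hence
$$\text{a feasible policy exists}\iff 0\in W_1(s_1).\tag{2}$$
Eq. (1) respects products, so the components in Observation 1 can be solved separately.

**Tightening.** Let $h_P(d)=\sup_{x\in P}d\cdot x$. For $b:D\to[-\infty,\infty]$, define
$$(\operatorname{cl}b)(d)=\min\Big\{\sum_{e\in J}\lambda_eb(e):\ J\subseteq D\text{ linearly independent},\ d=\sum_{e\in J}\lambda_ee,\ \lambda_e>0\Big\}.$$
A sum containing $-\infty$ is taken to be $-\infty$. Clearly $P(\operatorname{cl}b)=P(b)$. The following consequence of linear programming duality is proved in Section EC.1.1.

**Lemma 1.** *$P(b)$ is nonempty if and only if $(\operatorname{cl}b)(d)+(\operatorname{cl}b)(-d)\ge0$ for all $d\in D$. In that case, $\operatorname{cl}b=h_{P(b)}$ on $D$.*

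### 4.2. Directional Future-imposed Bounds

We propagate one bound for each direction. Let $R^\star_T=R_T$, and for $t<T$ let
$$N_t(s,\cdot)=\operatorname{cl}\Big(\inf_{s'\in F_t(s)}R^\star_{t+1}(s',\cdot)\Big),\qquad R^\star_t(s,d)=\min\big\{R_t(s,d),\ N_t(s,d)+h_{A_t(s)}(-d)\big\}.\tag{3}$$
Here $h_{A_t(s)}=\operatorname{cl}V_t(s,\cdot)$ on $D$, by Lemma 1. The function $N_t$ bounds the next inventory before the next environment state is known, and $R^\star_t$ bounds the current inventory. Tightening combines bounds that come from different future trajectories.

**Lemma 2.** *For every template, $Y_t(s)\subseteq P(N_t(s,\cdot))$ and $W_t(s)\subseteq P(R^\star_t(s,\cdot))$.*

*Proof.* We use backward induction. The first inclusion follows from
$$P(N_t(s,\cdot))=\bigcap_{s'\in F_t(s)}P(R^\star_{t+1}(s',\cdot)).\tag{4}$$
If $x=y-a$ with $y\in Y_t(s)$ and $a\in A_t(s)$, then $d\cdot x\le N_t(s,d)+h_{A_t(s)}(-d)$. This gives the second. ∎

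**Lemma 3.** *If $\kappa(D)\le2$ and $P,Q$ are nonempty $D$-polyhedra, then*
$$P-Q=\{x:d\cdot x\le h_P(d)+h_Q(-d)\text{ for all }d\in D\}.$$

*Proof.* The inclusion $\subseteq$ is immediate. Suppose $x\notin P-Q$, so that $P\cap(x+Q)=\emptyset$. The combined inequalities are inconsistent within one block. By Helly's theorem, at most three of them are already inconsistent. Both polyhedra contribute to this subsystem, so one of them contributes exactly one inequality.

If $P$ contributes only $d\cdot y\le\beta$, then
$$h_P(d)\le\beta<\min_{y\in x+Q}d\cdot y=d\cdot x-h_Q(-d).$$
If $x+Q$ contributes only one inequality, write it as $d\cdot y\ge\beta$ with $d\in D$. Then $h_P(d)<\beta\le d\cdot x-h_Q(-d)$. The strict inequalities hold because a bounded linear program attains its optimum. In both cases $x$ violates the inequality for $d$. ∎

### 4.3. Future-imposed Conditions and the Main Equivalence Theorem

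**Definition 3 (Future-imposed conditions).** The conditions require that, for every $d\in D$, every $t<T$, and every $s\in S_t$ reachable from $s_1$,
$$N_t(s,d)+N_t(s,-d)\ge0,\qquad\text{and}\qquad R^\star_1(s_1,d)\ge0.\tag{5}$$

For $D=\{1,-1\}$, tightening does nothing. The quantities $N_t(s,1)$ and $-N_t(s,-1)$ are then the strengthened upper and lower bounds of CCZ, and Eq. (5) reduces to their conditions.

A $D$-instance is also a $D'$-instance for any template $D'\supseteq D$, with the additional bounds set to $+\infty$.

**Theorem 1 (Equivalent conditions).** *The future-imposed conditions are necessary for feasibility. Moreover:*

*(a) If $\kappa(D)\le2$, they are also sufficient.*

*(b) If $\kappa(D)\ge3$, then for every template $D'\supseteq D$ there is a finite $D$-instance that satisfies the conditions computed in $D'$ and has no feasible policy.*

*Proof.* If a feasible policy exists, then $0\in W_1(s_1)$ and $Y_t(s)\neq\emptyset$ at every reachable state. Lemma 2 gives Eq. (5).

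For (a), assume Eq. (5). We prove that $W_t(s)=P(R^\star_t(s,\cdot))$ at every reachable state.

*Induction basis.* At $t=T$ this is the definition.

*Induction step.* The inductive hypothesis and Eq. (4) give $Y_t(s)=P(N_t(s,\cdot))$. By Eq. (5) and Lemma 1, this set is nonempty and its support function on $D$ is $N_t(s,\cdot)$. Applying Lemma 3 to $Y_t(s)$ and $A_t(s)$ turns Eq. (1) into Eq. (3).

The second part of Eq. (5) now gives $0\in W_1(s_1)$. Part (b) uses the constructions of Section 5 and is proved in Section EC.1.2. ∎

**Corollary 1 (Feasible policy).** *For finite instances of any fixed rank, Eq. (5) can be checked in polynomial time, even when $n$ and $D$ are part of the input. If $\kappa(D)\le2$ and Eq. (5) holds, a feasible policy is obtained by choosing any $a_t$ with*
$$d\cdot a_t\le\min\{V_t(s_t,d),\ N_t(s_t,d)-d\cdot x_t\}\qquad\text{for all }d\in D.$$

In higher rank, the conditions still give an approximate guarantee.

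**Proposition 1.** *Suppose all action and inventory sets lie in the Euclidean ball of radius $r$ about the origin. Suppose every unit vector is within $\eta$ of some $d/\|d\|$ with $d\in D'\supseteq D$. If the conditions hold in $D'$, some policy meets all inventory constraints and keeps each $a_t$ within $3r\eta$ of $A_t(s_t)$.*

Both statements are proved in Section EC.1.3. For fixed $n$, it suffices to add $O(\eta^{1-n})$ directions, so this approximation takes time polynomial in the input length and $1/\eta$. The lower bounds below therefore concern exact feasibility.

## 5. The Complexity of the Feasible Policy Problem

**Theorem 2 (Classification).** *Fix a template $D$. The feasible policy problem for finite $D$-instances is*

1. *in NC if $\kappa(D)=1$;*
2. *P-complete under logspace reductions if $\kappa(D)=2$;*
3. *PSPACE-complete if $\kappa(D)=3$;*
4. *EXP-complete if $\kappa(D)\ge4$.*

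*The lower bounds hold with all constraint bounds drawn from a finite set that depends only on $D$.*

Since P ≠ EXP, no polynomial-time algorithm exists in the last case. The upper bounds are proved in Section EC.2.3. The rest of this section proves the lower bounds.

### 5.1. Set Programs

**Definition 4.** A *$k$-program* is a sequence $C_1,\dots,C_m$ of subsets of $\mathbb R^k$. Each set is one of the following:

- an *atom* $\{x_i=0\}$, $\{x_i\ge0\}$, $\{x_i=1\}$, or $\{x_i=x_j\}$;
- the intersection of two earlier sets;
- a *slide* $C+\mathbb Ru$ of an earlier set $C$, where $u\in\{e_1,\dots,e_k,e_1+e_2\}$.

The *value* of the program is $C_m$. Its *clipped value* is obtained by intersecting with $\mathbb B=[-1,1]^k$ after every step.

In programs, subscripts on $x$ denote coordinates. We write a slide along $e_i$ as $\exists x_i$.

**Lemma 4 (The reduction).** *Let $2\le k\le\kappa(D)$. In suitable coordinates, a $k$-program can be converted in logarithmic space into a finite $D$-instance in which $W_1(s_1)$ is the clipped value, padded with zeros. All bounds come from a fixed finite set.*

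*Proof.* Choose a tree with $k$ vertices in $\mathcal G$, and number them $1,\dots,k$ so that $12$ is an edge. All other coordinates will stay at zero.

For each tree edge $ij$, choose $d\in D$ with $d_id_j\ne0$. The equations $d\cdot x=0$ and $x_l=0$ for $l\notin\{i,j\}$ define a line. Rescale the coordinates successively along the tree so that this line becomes $\mathbb R(e_i+e_j)$. Each coordinate form remains a multiple of a member of $D$. Therefore boxes are $D$-polyhedra, and so are the segments $[-2,2]u$ for $u=e_i$ and for $u=e_i+e_j$ with $ij$ a tree edge.

Allow slides along all these vectors. We can then eliminate the atoms $x_i=x_j$. For a tree edge, slide $\{x_i=0\}\cap\{x_j=0\}$ along $e_i+e_j$. For other pairs, use $\exists x_j\,(x_i=x_j\wedge x_j=x_l)$ along paths of the tree. These identities remain valid under clipping.

Let $m$ be the length of the resulting program. Take $T=m$, $S_t=[m]$, and $s_1=m$, with the following data at state $g$.

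| Step $g$ | Inventory set | Action set | Next states |
|---|---|---|---|
| Atom | $C_g\cap\mathbb B$ | $\{0\}$ | $g$ |
| Intersection | $\mathbb B$ | $\{0\}$ | Both operands |
| Slide along $u$ | $\mathbb B$ | $[-2,2]u$ | The operand |

Operands have smaller indices, and step 1 is an atom. Backward induction in Eq. (1) shows that $W_t(g)$ is the clipped value of step $g$ whenever $g$ is an atom or $g\le T-t+1$. Only finitely many polytopes occur, and we use their support values as the bounds. ∎

Appending $\exists x_1\cdots\exists x_k$ makes the clipped value either $\mathbb B$ or empty. By Eq. (2), nonemptiness of the clipped value therefore reduces to feasibility.

For $k\ge3$, call a relation $\rho\subseteq\mathbb R^2$ *built* if the program contains $\{x:(x_i,x_j)\in\rho\}$ for all $i\ne j$. A number $c$ is built if the graph of $x\mapsto cx$ is built. A convex function $f:\mathbb R\to\mathbb R$ is built if its epigraph is built. The next two lemmas are proved in Sections EC.2.1 and EC.2.2.

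**Lemma 5 (Arithmetic).** *Let $k\in\{3,4\}$. Each of the following takes $O(1)$ additional steps, given built numbers $a,b$ and built functions $f,g$:*

*(a) building $0$, $1$, $a\pm b$, $ab$, and $a/b$ for $b\ne0$;*

*(b) building $ax+b$, $f(ax+b)$, $f+g$, $\max(f,g)$, and $af$ for $a>0$;*

*(c) producing a set that is nonempty if and only if $f(a)\le b$.*

**Lemma 6 (Clipping).** *For $k\in\{3,4\}$, a $k$-program can be converted in polynomial time into one whose clipped value is nonempty if and only if the original value is nonempty.*

### 5.2. Lower Bounds at Ranks Two and Three

**Proposition 2.** *Nonemptiness of the clipped value of a 2-program is P-hard.*

*Proof.* We reduce from evaluation of monotone Boolean circuits, which is P-complete (Goldschlager 1977). Represent $v\in\{0,1\}$ by $Z_v=\{x\in\mathbb B:|x_1|\le v\}$. The set $Z_0$ is an atom, $Z_1=\exists x_1Z_0$, and AND is intersection.

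For the OR of $u$ and $v$, form
$$Z_u\cap\exists x_1\big(Z_v\cap\{x_1=x_2\}\big)=[-u,u]\times[-v,v].$$
Slide along $e_1+e_2$, intersect with $\{x_2=0\}$, and apply $\exists x_2$. The result is $Z_{\min(1,u+v)}$. Finally, intersect the output with $\{x_1=1\}$. ∎

**Proposition 3.** *Nonemptiness of the value of a 3-program is PSPACE-hard.*

*Proof.* Given nonnegative integers $a_1,\dots,a_m,b$ in binary and quantifiers $Q_i\in\{\exists,\forall\}$, it is PSPACE-complete to decide whether
$$Q_1z_1\in\{0,1\}\cdots Q_mz_m\in\{0,1\}:\ \textstyle\sum_ia_iz_i=b$$
(Travers 2006; see also Fearnley and Jurdziński 2015).

Choose the least $h\ge0$ with $2^h\ge\sum_ia_i$. Build $g_0(x)=\max(x,0)$ and $g_{i+1}(x)=g_i(x)+g_i(x-2^i)$. Then $g_h(x)=\sum_{j=0}^{2^h-1}\max(x-j,0)$. Hence $q(x)=g_h(x)+g_h(x-1)$ equals $x^2$ at the integers $0,\dots,2^h$.

Let $f_m(x)=\max\{q(x),2bx-b^2+1\}$, which equals $x^2+\mathbf 1\{x=b\}$ at these integers. For $i=m,\dots,1$, build
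$$\tilde f_i(x)=f_i(x+a_i)-2a_ix-a_i^2,\qquad f_{i-1}=\begin{cases}\max(f_i,\tilde f_i),&Q_i=\exists,\\ (f_i+\tilde f_i)/2,&Q_i=\forall.\end{cases}$$
For integers $0\le x\le a_1+\dots+a_i$, put $w_i(x)=f_i(x)-x^2$. Then $w_{i-1}(x)$ is the maximum or the average of $w_i(x)$ and $w_i(x+a_i)$. By induction, $w_i(x)$ is a multiple of $2^{i-m}$ in $[0,1]$, and it equals $1$ exactly when the remaining formula is true from the partial sum $x$.

Thus the formula is false if and only if $f_0(0)\le1-2^{-m}$. Lemma 5(c) tests this, and PSPACE is closed under complement. ∎

### 5.3. The Lower Bound at Rank Four

Throughout this subsection, $k=4$. We will store a nonconvex map as a perturbation of a large parabola. The fourth coordinate allows us to compose maps stored in this way.

**Lemma 7 (Composition).** *Let $F,G$ be built convex functions. Each of the following functions is convex and can be built in $O(1)$ steps:*

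*(a) $G+\Psi\circ(F-G)$, if $\Psi$ is built and has all slopes in $[0,1]$;*

*(b) $f\circ(F-G)+K(F+G)$, if $f$ and $K>0$ are built and $f$ is $K$-Lipschitz.*

*Proof.* By Section EC.2.1, the relation $x_i=x_j+x_l$ is available for all distinct $i,j,l$. Name the coordinates $y,s,u,z$, and intersect the three sets
$$\{s\ge G(y)\},\qquad \exists z\,\big(z=s+u\ \wedge\ z\ge F(y)\big),\qquad \exists y\,\big(z=s+y\ \wedge\ y\ge\Psi(u)\big).$$
With $t=s+u$, the intersection says that $s\ge G(y)$, $t\ge F(y)$, and $z\ge s+\Psi(t-s)$. The last expression is nondecreasing in both $s$ and $t$. Applying $\exists s\,\exists u$ therefore gives the epigraph in (a). It is convex because every set in a program is convex.

For (b), apply (a) to $\Psi(u)=(f(u)+Ku)/(2K)$ and multiply by $2K$. ∎

Let $\ell_c(x)=2cx-c^2=x^2-(x-c)^2$ be the tangent to the parabola at $c$, and let $E_N=\max\{\ell_0,\ell_1,\dots,\ell_N\}$.

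**Lemma 8 (Refining the parabola).** *If $N\ge1$ and $E_N$ are built, then $N'=N(2N+1)$ and $E_{N'}$ can be built in $O(1)$ steps.*

*Proof.* Build $G(x)=4E_N(x/2)$ and $F(x)=G(x-1)+2x-1$. These are the maxima of $\ell_c$ over the even and the odd integers $c\in[0,2N+1]$, respectively. Also build
$$\Psi(u)=N^{-2}E_N\big(N(u+1)/2\big)=\max_{\lambda\in\{0,1/N,\dots,1\}}\{\lambda(u+1)-\lambda^2\}.$$
Lemma 7(a) builds $H=G+\Psi\circ(F-G)$.

Fix $x$. Among the intervals $[j,j+1]$ with $j\in\{0,\dots,2N\}$, choose one nearest to $x$. Let $e$ and $o$ be its even and odd endpoints. Then $G(x)=\ell_e(x)$ and $F(x)=\ell_o(x)$. Since $|e-o|=1$,
$$H(x)=\max_\lambda\big\{(1-\lambda)\ell_e(x)+\lambda\ell_o(x)+\lambda(1-\lambda)\big\}=\max_\lambda\ell_{(1-\lambda)e+\lambda o}(x).$$
The chosen interval contains a point of $N^{-1}\mathbb Z\cap[0,2N+1]$ nearest to $x$. So $H$ is the maximum of the tangents at all points of this grid, and $E_{N'}(x)=N^2H(x/N)$. ∎

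Let $I$ be a finite set of integers and let $\varphi:I\to I$. A *$(C,K)$-encoding* of $\varphi$ consists of built numbers $C,K>0$ and built $K$-Lipschitz convex functions $f_+,f_-,g$ such that
$$f_\pm(x)=Cx^2\pm\varphi(x),\qquad g(x)=Cx^2-\varphi(x)^2\qquad\text{for all }x\in I.$$
The function $g$ cancels the unwanted term created by composition, so that the quadratic part remains known.

**Lemma 9 (Doubling).** *From an encoding of $\varphi$, an encoding of $\varphi\circ\varphi$ can be built in $O(1)$ steps.*

*Proof.* For each $f\in\{f_+,f_-,g\}$, Lemmas 7(b) and 5 build
$$f'=f\circ\frac{f_+-f_-}{2}+K\,\frac{f_++f_-}{2}+Cg.$$
Write $f(x)=Cx^2+\chi(x)$ on $I$. For $x\in I$,
$$f'(x)=C\varphi(x)^2+\chi(\varphi(x))+KCx^2+C\big(Cx^2-\varphi(x)^2\big)=C(K+C)x^2+\chi(\varphi(x)).$$
The three new functions form an encoding of $\varphi\circ\varphi$ with $C'=C(K+C)$ and $K'=K(2K+C)$. ∎

**Proposition 4.** *Nonemptiness of the value of a 4-program is EXP-hard.*

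*Proof.* **Step 1: a machine as an integer map.** Fix a deterministic one-tape Turing machine that runs in exponential time. We may assume that it erases its tape before accepting. View it as a cellular automaton with alphabet $\{0,\dots,B-1\}$ and a local rule $\gamma$ on three adjacent cells. The symbol $0$ is a blank cell without the head, and $\gamma(0,0,0)=0$. Let the head disappear after acceptance and remain forever after rejection.

Given an input, choose a power of two $\tau\ge4$ that exceeds its length and the running time, with $\log\tau$ polynomial. Write the initial configuration starting at cell $2\tau$, and put $\omega=8\tau$. The configurations at times $0,\dots,\tau+1$ vanish outside $[1,\omega-2]$. The configuration at time $\tau$ is zero exactly when the input is accepted.

Concatenate cells $0,\dots,\omega-1$ of these configurations into a sequence $(c_i)$. Since the borders are blank, $c_{i+\omega+1}=\gamma(c_i,c_{i+1},c_{i+2})$ for $0\le i<\tau\omega$. Let $Z=B^{\omega+1}$ and $I=\{0,\dots,Z-1\}$. Define $\varphi:I\to I$ by
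$$\varphi(x)=\lfloor x/B\rfloor+B^\omega\gamma(r_0,r_1,r_2),$$
where $r_0,r_1,r_2$ are the three lowest base-$B$ digits of $x$. The numbers $\xi_i=\sum_{j=0}^{\omega}c_{i+j}B^j$ satisfy $\xi_{i+1}=\varphi(\xi_i)$. Hence the input is accepted if and only if the iterate $\varphi^{(\tau\omega)}(\xi_0)$ is zero. The numbers $Z$ and $\xi_0$ can be built in polynomially many steps by repeated squaring and Horner's rule.

**Step 2: an encoding of $\varphi$.** Let $M=B^3$, a constant. On the residue class $r\in\{0,\dots,M-1\}$ modulo $M$, the map $\varphi$ agrees with $\varphi_r(x)=x/B+\beta_r$, where $\beta_r=B^\omega\gamma(r_0,r_1,r_2)-r_0/B$. Each $\beta_r$ can be built, and $|\beta_r|\le Z$.

Starting from $E_1=\max(0,2x-1)$, apply Lemma 8 $O(\log\log Z)$ times to build $E_N$ with $N\ge Z$. Then build
$$q_r(x)=M^2E_N\big((x-r)/M\big)+2rx-r^2=\max_{0\le j\le N}\ell_{r+Mj}(x).$$
For $x\in I$, we have $q_r(x)=x^2$ if $x\equiv r\pmod M$, and $q_r(x)\le x^2-1$ otherwise.

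Let $(\chi_r)_r$ be one of the three families $(\varphi_r)$, $(-\varphi_r)$, $(-\varphi_r^2)$. Write $\chi_r(x)=\alpha x^2+\lambda_r(x)$, where $\alpha\in\{0,-B^{-2}\}$ and $\lambda_r$ is affine with slope at most $Z$ in absolute value. On $I$ we have $|\chi_r|\le4Z^2$. Put $C=9Z^2$ and build
$$f=\max_{0\le r<M}\big\{(C+\alpha)q_r+\lambda_r\big\}.$$
For $x\in I$ with residue $r$, term $r$ equals $Cx^2+\chi_r(x)\ge Cx^2-4Z^2$. Every other term is at most $Cx^2+4Z^2-(C+\alpha)\le Cx^2-4Z^2$. Hence $f(x)=Cx^2+\chi_r(x)$. The three families give an encoding of $\varphi$ with $K=2CM(N+1)+Z$.

**Step 3: iteration.** Apply Lemma 9 exactly $\log_2(\tau\omega)$ times. This gives an encoding of $\varphi^{(\tau\omega)}$ with a built constant $C^*$. Since $\varphi\ge0$, the input is accepted if and only if $f_+(\xi_0)\le C^*\xi_0^2$. Lemma 5(c) tests this inequality. The program is written in polynomial time, because its large numbers are built and never written in binary. ∎

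Propositions 2–4, together with Lemmas 4 and 6, prove the lower bounds in Theorem 2.

## 6. Application: Robust Ordering under Changing Costs

### 6.1. Problem Formulation

We consider Application III of CCZ. An unknown demand $\theta$ lies in a known interval $[\underline\theta_0,\overline\theta_0]\subset[0,\infty)$. On day $t\in[T]$, the decision-maker sees an interval $[\underline\theta_t,\overline\theta_t]$ that contains $\theta$, lies in the previous interval, and has length at most $\Delta_t$. Here $\Delta_1\ge\dots\ge\Delta_T\ge0$. She then orders $a_t\in[0,V_t]$ at unit cost $c_t$, where $0<c_1\le\dots\le c_T<p$. Her profit is $p\min(\theta,\sum_ta_t)-\sum_tc_ta_t$.

The hindsight optimum $\operatorname{opt}(\theta)$ uses the earliest capacity first. It vanishes at zero and is piecewise linear, with slopes in $[0,p)$ and breakpoints among the sums $V_1+\dots+V_i$. A ratio $\Phi\in[0,1]$ is *attainable* if some policy always earns at least $\Phi\operatorname{opt}(\theta)$.

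Let $z_t=\sum_{i\le t}c_ia_i$ and $y_t=\sum_{i\le t}(p-c_i)a_i$. The profit guarantee is equivalent to
$$z_T\le\rho(\theta):=p\theta-\Phi\operatorname{opt}(\theta),\qquad y_T\ge\Phi\operatorname{opt}(\theta).\tag{6}$$
This is a planar minimax-MDP in $(z,y)$, with directions $\pm e_1$, $\pm e_2$, and $\pm(p-c_t,-c_t)$. Theorem 1 therefore applies for any number of cost changes. For an explicitly listed finite prediction model, Corollary 1 decides attainability in polynomial time, even if the costs are not monotone.

### 6.2. Optimizing Robust Competitive Ratio

The interval model has infinitely many states, but monotone costs allow a direct argument. It adapts the greedy ordering rule that Feng et al. (2025) and CCZ use in one dimension. Put $c_{T+1}=p$ and $w_t=p/c_t-p/c_{t+1}\ge0$. Define $\zeta_0=0$ and
$$\zeta_t(\theta)=\min\big\{\zeta_{t-1}(\theta)+c_tV_t,\ \rho(\max\{\underline\theta_0,\theta-\Delta_t\})\big\}.\tag{7}$$
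Let $\Theta$ consist of the $O(T^2)$ points $u+v\in[\underline\theta_0,\overline\theta_0]$ with $u\in\{\underline\theta_0,\overline\theta_0\}\cup\{V_1+\dots+V_i:i\in[T]\}$ and $v\in\{0,\Delta_1,\dots,\Delta_T\}$.

**Proposition 5.** *The ratio $\Phi$ is attainable if and only if*
$$\textstyle\sum_tw_t\zeta_t(\theta)\ge\Phi\operatorname{opt}(\theta)\qquad\text{for all }\theta\in\Theta.\tag{8}$$
*In that case, the policy $z_t=\min\{z_{t-1}+c_tV_t,\rho(\underline\theta_t)\}$ attains it. The optimal ratio is the value of a linear program with $O(T^3)$ variables and constraints.*

*Proof.* Summation by parts gives $y_T=\sum_tw_tz_t$. The function $\rho$ is nonnegative and increasing.

*Necessity.* Fix $\theta$ and present the intervals $[\max\{\underline\theta_0,\theta-\Delta_t\},\theta]$. After day $t$, the adversary could still make the current left endpoint the true demand. Spending cannot decrease, so Eq. (6) forces $z_t\le\rho(\max\{\underline\theta_0,\theta-\Delta_t\})$. Induction gives $z_t\le\zeta_t(\theta)$, and Eq. (8) follows.

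*Sufficiency.* Between consecutive points of $\Theta$, both $\operatorname{opt}$ and the second argument in Eq. (7) are affine. Each $\zeta_t$ is therefore concave there, so Eq. (8) extends to all $\theta\in[\underline\theta_0,\overline\theta_0]$. The stated policy orders within $[0,V_t]$, because $z_{t-1}\le\rho(\underline\theta_{t-1})\le\rho(\underline\theta_t)$. It also has $z_T\le\rho(\theta)$. Since $\underline\theta_t\ge\max\{\underline\theta_0,\theta-\Delta_t\}$, induction gives $z_t\ge\zeta_t(\theta)$. Thus Eq. (6) holds.

*The linear program.* Treat $\Phi\in[0,1]$ and the $\zeta_t(\theta)$ for $\theta\in\Theta$ as variables. Replace Eq. (7) by its two upper bounds, impose Eq. (8), and maximize $\Phi$. All constraints are linear, and the replacement is exact because $w_t\ge0$. ∎

## 7. Conclusion and Future Directions

The coupling rank determines both the exactness of the future-imposed conditions and the complexity of feasibility. Our classification uses one two-sided template for actions and inventories together. It would be interesting to classify one-sided templates, or separate templates for the two kinds of constraints, where more cases may be tractable.

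# Electronic Companion

## EC.1. Omitted Proofs in Section 4

### EC.1.1. Proof of Lemma 1

Suppose $P(b)\ne\emptyset$. Every sum in the definition of $(\operatorname{cl}b)(d)$ is at least $h_{P(b)}(d)$. If this support value is finite, a basic optimal dual solution attains it. Hence $\operatorname{cl}b=h_{P(b)}$ on $D$, and the stated inequalities follow.

Suppose $P(b)=\emptyset$. If some $b(d)=-\infty$, the inequality for $d$ fails. Otherwise, Farkas' lemma gives $\lambda\ge0$, supported on finite bounds, with $\sum_e\lambda_ee=0$ and $\sum_e\lambda_eb(e)<0$. We may take $\lambda$ on an extreme ray of the cone of nonnegative dependencies, so its support is minimally dependent. Normalize $\lambda_d=1$ for some $d$ in the support. The other terms represent $-d$ by independent vectors, so $(\operatorname{cl}b)(d)+(\operatorname{cl}b)(-d)<0$. ∎

### EC.1.2. Proof of Theorem 1(b)

Use the coordinates of Lemma 4 with $k=3$. Choose $\varepsilon=2^{-2^j}$ so that $u=e_1+\varepsilon e_2$ satisfies $d\cdot u\ne0$ for every $d\in D'$ with $d_1\ne0$. Choose a rational $\delta>0$ so that $v=\delta e_1$ satisfies $|d\cdot v|\le|d\cdot u|$ for all $d\in D'$.

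By the first paragraph of Section EC.2.2, the segment $\sigma=[-1,1]u$ is the clipped value of a program for $\{x_2=\varepsilon x_1\}\cap\{x_3=0\}$. Lemma 4 gives an instance with $W_1(s_1)=\sigma$. This instance is feasible, so it satisfies the conditions in $D'$.

Prepend a period $0$ with one state $s_0$, inventory set $\{0\}$, and action set $\{v\}$. The new instance is infeasible because $v\notin\sigma$. However, Lemma 2 gives $N_0(s_0,d)\ge|d\cdot u|$ for all $d\in D'$. Thus $N_0(s_0,d)+N_0(s_0,-d)\ge0$ and
$$R^\star_0(s_0,d)\ge\min\{0,\ |d\cdot u|-d\cdot v\}=0.$$
The inequalities for later periods are unchanged, so all conditions hold. ∎

### EC.1.3. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Every representation in the definition of $(\operatorname{cl}b)(d)$ lies in the block of $d$. There are $O(|D|^{\kappa(D)})$ of them, so Eq. (3) takes polynomially many operations.

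Let $q$ be the product of the denominators of the input bounds. Let $\Lambda$ be the product of the denominators of all coefficients $\lambda_e$. Both have polynomial bit length. Every value computed at time $t$ is a multiple of $1/(q\Lambda^{T-t})$, and magnitudes grow by at most a factor $2^{\mathrm{poly}}$ per period. So all bit lengths are polynomial.

By the proof of Theorem 1(a), the displayed inequalities say that $a_t\in A_t(s_t)$ and $x_t+a_t\in Y_t(s_t)$. They are solvable whenever $x_t\in W_t(s_t)$, and any solution keeps the next inventory safe. ∎

*Proposition 1.* We maintain $x_t\in P(R^\star_t(s_t,\cdot))\subseteq X_t(s_t)$, which holds initially by Eq. (5). The set $Y=P(N_t(s_t,\cdot))$ is nonempty and lies in the ball of radius $r$. Put $Q=Y-A_t(s_t)$. Lemma 1 and Eq. (3) give $d\cdot x_t\le h_Q(d)$ for all $d\in D'$.

The function $u\mapsto u\cdot x_t-h_Q(u)$ is $3r$-Lipschitz, so it is at most $3r\eta$ on the unit sphere. Hence $\operatorname{dist}(x_t,Q)\le3r\eta$. We can therefore move into $Y$ by an action within $3r\eta$ of $A_t(s_t)$, and Eq. (4) preserves the invariant. ∎

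## EC.2. Omitted Proofs in Section 5

### EC.2.1. Proof of Lemma 5

If a set $C$ does not constrain $x_l$, then $\exists x_i\,(C\cap\{x_i=x_l\})$ renames $x_i$ as $x_l$. So a relation on fewer than $k$ coordinates can be moved to any ordered tuple of coordinates in $O(1)$ steps. In particular, built relations are closed under intersection, converse, and the composition $\exists x_2\,(\rho(x_1,x_2)\wedge\sigma(x_2,x_3))$.

Sliding $\{\sigma(x_3,x_1)\}\cap\{x_2=0\}$ along $e_1+e_2$ gives $\{\sigma(x_3,x_1-x_2)\}$. Intersecting with $\{\rho(x_3,x_2)\}$ and applying $\exists x_2$ builds
$$\rho\oplus\sigma=\{(x,y+z):\rho(x,y),\ \sigma(x,z)\}.$$
When $\sigma$ is equality, the slide gives $x_1=x_2+x_3$. For $k=4$, this relation can be moved to any triple of coordinates.

The numbers $0$ and $1$ are atoms, and $-1$ is $\exists x_1\,(x_1=x_2+x_3\wedge x_1=0)$. Sums, products, and reciprocals come from $\oplus$, composition, and converse. This proves (a).

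The graph of the constant function $1$ is an atom, so all affine graphs with built coefficients can be built. Applying $\oplus$ with $\{(x,y):y\ge0\}$ gives their epigraphs. On epigraphs, a maximum is an intersection and a sum is $\oplus$. Affine substitution and positive scaling are compositions with graphs. This proves (b).

For (c), intersect the epigraph of $f$ with $\{x_1=a\}$ and $\{x_2=b\}$. ∎

### EC.2.2. Proof of Lemma 6

Unfold a program into a tree. A *witness* for $x$ assigns a point to each node, with $x$ at the root. An intersection passes its point to both children, a slide changes it by a multiple of its direction, and each leaf's point lies in its atom. The value consists of the points that have a witness, and the clipped value consists of those that have a witness inside $\mathbb B$. Build $\varepsilon=2^{-2^j}$ by taking the converse of $1\oplus1$ and squaring $j$ times. A point of $\mathbb B$ on the graph $\{(a,\varepsilon a)\}$ has a witness in which each coordinate is zero, a coordinate of that point, or $a$ times a power of two in $[\varepsilon,1]$. Hence the clipped value of this subprogram is the graph intersected with $\mathbb B$. Composing with the constant $1$ gives a subprogram for $\{x_i=\varepsilon\}$ with the same property.

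Now consider the given program, of length $m$. Its witnesses are the solutions of a linear system in at most $M=k+2^m$ unknowns, namely the root coordinates and the slide lengths. All coefficients and right-hand sides lie in $\{0,\pm1\}$. If the system is solvable, Cramer's rule on a minimal face gives a solution with entries at most $M!$ in absolute value. All coordinates of that witness are then at most $m\,M!$ in absolute value.

Choose $j=O(m)$ with $\varepsilon\le1/(m\,M!)$, and replace every atom $\{x_i=1\}$ by the subprogram for $\{x_i=\varepsilon\}$. The other atoms are homogeneous, so the new value is $\varepsilon C_m$. If $C_m$ is empty, so is the new clipped value. Otherwise, scaling the bounded witness by $\varepsilon$ and extending it through the subprograms gives a witness inside $\mathbb B$. ∎

### EC.2.3. The Upper Bounds in Theorem 2

We treat each component of $\mathcal G$ separately.

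**Ranks one and two.** Rank two follows from Theorem 1 and Corollary 1. At rank one, normalize the directions to $\pm1$. Eq. (3) then computes shortest paths in a layered graph, which can be done in NC by repeated min-plus squaring.

**Arbitrary rank.** Introduce one action vector for every partial environment trajectory. The constraints form a linear program of exponential size, whose solutions are the feasible history-dependent policies. By Eq. (2), it is feasible exactly when the instance is. Polynomial-time linear programming (Khachiyan 1979) places the problem in EXP.

**Rank three.** Let $\nu$ be the input length, and pad smaller components to dimension three with zero coordinates. All sets in Eq. (1) are polytopes. We represent them by vertex lists in homogeneous integer coordinates, and use two conversions.

*Inequalities to vertices.* Solve each independent triple of inequalities as equations by Cramer's rule. Output the solution if it is feasible and differs from the solutions of all earlier triples.

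*Points to inequalities.* Let $P$ be the convex hull of a nonempty list. Let $E$ consist of the pairwise differences of its points and $e_1,e_2,e_3$. For each nonzero cross product $c$ of an ordered pair from $E$, output $c\cdot x\le h_P(c)$. For every $\delta>0$, the polytope $P+\delta\mathbb B$ is full-dimensional and its edges are parallel to members of $E$. Its facet normals are therefore among these cross products, so it contains the output polyhedron. Letting $\delta\to0$ shows that the output describes $P$. An empty list is converted to an inconsistent system.

Both conversions use a constant number of nested loops and arithmetic expressions of constant size. They run in logarithmic space and multiply bit lengths by at most a constant. One period of Eq. (1) consists of a constant number of passes that convert lists, concatenate inequalities, or take pairwise differences of points. It therefore runs in space logarithmic in the total length of its input lists and the instance.

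Let $v_t$ be the largest number of vertices of a set $W_t(s)$. By Euler's formula, a polytope in $\mathbb R^3$ with $v$ vertices can be described by at most $2v+4$ inequalities. A polytope described by $m$ inequalities has at most $2m$ vertices. Both bounds also hold for lower-dimensional polytopes. The number of vertices of $Y-A$ is at most the product of the numbers for $Y$ and $A$. Hence
$$v_t\le\operatorname{poly}(\nu)\,(v_{t+1}+1).$$
Since $T\le\nu$, the vertex lists for each period have total bit length $2^{\operatorname{poly}(\nu)}$. Each period therefore needs only $\operatorname{poly}(\nu)$ working space.

Compose the $T$ computations without storing their outputs, recomputing each bit when it is requested. The recursion has depth $O(T)$ and uses polynomial space at each level. Finally, convert $W_1(s_1)$ to inequalities and test whether it contains $0$. The problem is thus in PSPACE. ∎
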